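# A Mermin–Wagner Theorem for Eigenvectors of the Two-Dimensional Anderson Model with Smooth Complex Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric nearest-neighbour hopping on a two-dimensional torus of $N$ sites with independent complex site energies. Their common density is positive and rapidly decaying, and the Laplacian of its logarithm is bounded below. Complex Gaussian disorder of arbitrarily small width is an example. In every bounded region of the complex plane, we prove power-law decay of the resolvent and of the eigenvector correlator. We also prove that the off-diagonal Green's function vanishes with its regulator, and that all but $o(N)$ eigenvectors concentrate on $o(N)$ sites. Exponential localization is not proved.

## I. INTRODUCTION

The left and right eigenvectors of a large non-hermitian random matrix can be far from parallel. Chalker and Mehlig [1] found that their diagonal correlator $O(z)$ is of order $N$ for Ginibre's ensemble. Janik, Nörenberg, Nowak, Papp and Zahed [2] then argued that, for general ensembles, $O(z)/N$ is given by the square of the off-diagonal element $\mathcal G_{q\bar q}$ of the generalized Green's function. Overlaps of order $N$ have since been established for many mean-field ensembles [3,4], including complex symmetric Gaussian matrices [5].

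The argument of Ref. [2] writes $O(z)/N$ as the mean square of a spatial average, and then factorizes it. In the language of magnets, $O(z)/N$ measures long-range order and $\mathcal G_{q\bar q}$ is the spontaneous magnetization. This suggests asking whether the order survives on a two-dimensional lattice.

The natural test case is the Anderson model with complex site energies, which describes waves in a medium with random gain and loss [6]. Simulations find an Anderson transition in three dimensions and none in two [7]; see Ref. [8] for the scaling theory and the symmetry classes. The fractional moment method [9] controls the resolvent at strong disorder. For the self-adjoint planar model with uniform potentials, a recent preprint [10] obtains pure point spectrum at every disorder. That statement concerns spectral measures, which a non-normal matrix does not possess. We know of no rigorous result on the eigenvectors at weak complex disorder in two dimensions.

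In this paper we prove that the planar model, with symmetric hopping and smooth complex disorder of any strength, has no eigenvector order. We also prove that extended eigenvectors form a vanishing fraction of its spectrum.

Section II defines the model and recalls the mean-field relation. Section III states the results and describes the method, and Section IV is a summary. The proofs are in the Appendices.

## II. THE COMPLEX ANDERSON MODEL

Let $\Lambda=(\mathbb Z/n\mathbb Z)^2$ with $n\ge3$, and $N=n^2$. We write $u\sim v$ for nearest neighbours, $|u-v|$ for the maximum distance on the torus, and $B(x,r)=\{u:|u-x|\le r\}$. The random matrix is

$$
\mathcal M=K+V,\qquad V=\operatorname{diag}(V_u)_{u\in\Lambda}. \tag{1}
$$

Here $K=K^T$ is a deterministic complex matrix such that, for some $\kappa\ge1$,

$$
|K_{uu}|\le\kappa,\qquad \kappa^{-1}\le|K_{uv}|\le\kappa\ \ (u\sim v),\qquad K_{uv}=0\ \text{ otherwise}. \tag{2}
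$$

The $V_u$ are independent, with a common density $\rho=e^{-U}$ on $\mathbb C$. We assume

$$
U\in C^2(\mathbb C),\qquad \sup\Delta U<\infty,\qquad \sup_v\,(1+|v|)^k\rho(v)<\infty\ \text{ for all }k. \tag{3}
$$

Every nondegenerate Gaussian law on the plane qualifies, however small its variances. By conditioning, an arbitrary independent bounded potential may be included in $K$. Brackets denote the disorder average. Unless indicated otherwise, positive constants $C,c$ depend only on $\kappa$ and $\rho$.

The eigenvalues $\lambda_a$ are almost surely simple, because the discriminant is a nonzero polynomial in $V$. Normalize the right eigenvectors by $R_a^TR_a=1$. The left eigenvectors are then $\bar R_a$, and the self-overlap is $O_{aa}=\|R_a\|^4$. The correlator of Ref. [1] can therefore be resolved in space:

$$
\begin{aligned}
O(z)&=\Big\langle\frac1N\sum_aO_{aa}\,\delta(z-\lambda_a)\Big\rangle=\frac1N\sum_{x,y}\mathcal O(x,y;z),\\
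\mathcal O(x,y;z)&=\Big\langle\sum_a|R_a(x)|^2|R_a(y)|^2\,\delta(z-\lambda_a)\Big\rangle .
\end{aligned}\tag{4}
$$

Appendix B shows that these measures have densities. Bounds on the densities are meant for almost every $z$.

The relation of Ref. [2] is

$$
\frac{O(z)}N=-\frac1\pi\,\mathcal G_{q\bar q}\,\mathcal G_{\bar qq},\qquad
\mathcal G_{q\bar q}=\mathcal G_{\bar qq}=-i\Big\langle\frac1N\operatorname{Tr}\frac{\epsilon}{(\mathcal M-z)^\dagger(\mathcal M-z)+\epsilon^2}\Big\rangle, \tag{5}
$$

with $N\to\infty$ followed by $\epsilon\to0$. For Ginibre's ensemble both sides equal $(1-|z|^2)/\pi$ in the unit disc. In all the examples of Ref. [2], the eigenvalues occupy the region where $\mathcal G_{q\bar q}\neq0$.

We denote by $\nu=\langle N^{-1}\sum_a\delta_{\lambda_a}\rangle$ the mean eigenvalue distribution. The intensity of an eigenvector is $I_a(x)=N|R_a(x)|^2/\|R_a\|^2$. Its spatial mean is one.

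## III. NEW BOUNDS AND RESULTS

**Theorem.** *Assume (2) and (3). There are $C$ and $\gamma\in(0,1]$, depending only on $\kappa$ and $\rho$, such that for all $n$, all $x,y\in\Lambda$, $|z|\le\kappa$ and $0<\epsilon\le1$,*

$$
\big\langle|(\mathcal M-z)^{-1}_{xy}|\big\rangle\le C(1+|x-y|)^{-\gamma}, \tag{6}
$$

$$
\mathcal O(x,y;z)\le C(1+|x-y|)^{-\gamma},\qquad O(z)\le CN^{1-\gamma/2}, \tag{7}
$$

$$
|\mathcal G_{q\bar q}(z,\epsilon)|\le C\epsilon^{\gamma}, \tag{8}
$$

$$
\nu\{\lambda:|\lambda-z|\le\epsilon\}\le C\epsilon^{1+\gamma}. \tag{9}
$$

*Moreover, for every integer $J\ge1$,*

$$
\Big\langle\frac1{N^2}\sum_{|\lambda_a|\le\kappa}\ \sum_xI_a(x)^{1/(2J)}\Big\rangle\le C\sqrt{\frac J{\log N}} . \tag{10}
$$

For a given model $\kappa$ may be increased at will, so every bounded region of the plane is covered. By Schur's inequality, the mean fraction of eigenvalues with $|\lambda_a|>\kappa$ is at most $\kappa^{-2}\langle N^{-1}\operatorname{Tr}\mathcal M^\dagger\mathcal M\rangle$.

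Equations (7) and (8) show that both sides of (5) tend to zero, with power rates. In particular, $\mathcal G_{q\bar q}$ no longer locates the eigenvalues. Equation (9) shows that no limit of $\nu$ charges a curve of finite length. This contrasts with the Hatano–Nelson chain [11], whose delocalized eigenvalues lie on curves.

Decay of the resolvent at each fixed $z$ would not by itself exclude extended eigenvectors at random values of $z$. Equation (10) does exclude a positive fraction of them, since it counts all eigenvectors with equal weight.

To see this, take $J=1$. At most $N/\sqrt{\log N}$ sites have $I_a(x)>\sqrt{\log N}$. The other sites carry a fraction of $\|R_a\|^2$ not exceeding $(\log N)^{1/4}N^{-1}\sum_xI_a(x)^{1/2}$, whose mean is $O((\log N)^{-1/4})$. Thus, in probability, **all but $o(N)$ eigenvectors have all but $o(1)$ of their weight on $o(N)$ sites.** The choice $J=\lceil\delta^2\log N\rceil$ gives more: for fixed $\delta>0$ and large $N$, at most $C\delta N^2$ of the pairs $(a,x)$ in (10) have $I_a(x)\ge N^{-\delta^2}$, on average.

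The proof uses the wave function $\psi$, instead of the potential, as the integration variable. This is familiar in one dimension from Kunz and Souillard [12], and is related to the Kac–Rice approach of Ref. [13]. We then multiply $\psi$ by a slowly varying factor, as in the arguments of Mermin and Wagner and of McBryan and Spencer [14]. The closest precedents are the planar results for reinforced random walks [15]. The idea of turning fluctuations of the logarithm of a resolvent entry into decay is due to Schenker; see Ref. [16] for it and for its Mermin–Wagner version for one-dimensional band matrices.

Three further ingredients are needed here.

1. The change of variables produces a nonlocal determinant. For complex disorder it enters as the squared modulus of a holomorphic function, and such a factor drops out of Hörmander's identity [17]. The cost of the deformation is therefore local.
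2. This cost is singular near the zeros of $\psi$. We adapt the deformation to $\psi$, so that it is expensive only where two nearby values are small together. A unique continuation estimate shows that this is rare enough.
3. A bound on the degree of the boundary self-energy, as a function of $z$, carries that estimate from fixed $z$ to the actual eigenvalues.

## IV. SUMMARY

We have shown that the eigenvector order described by relation (5) is absent in the planar Anderson model with symmetric hopping and smooth complex disorder, however weak. The correlator $O(z)$ is subextensive, and only a vanishing fraction of the eigenvectors is extended.

Our exponent $\gamma$ is small, and the bounds do not distinguish exponentially localized states from sparse, critical ones. Condition (3) also excludes the uniform law on a square used in Refs. [6,7], unless an arbitrarily small Gaussian is added to it. These two questions remain open, as does the presence of order in three dimensions.

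## APPENDIX A: PROOF OF EQ. (6)

In this Appendix and in Appendix D, $K$ is any complex symmetric matrix on $\Lambda$ with nonzero nearest-neighbour entries. We call it *regular on* a set of sites if the corresponding rows obey (2) with $2\kappa$ in place of $\kappa$. The spectral parameter is absorbed into $K$. We put $X=K+V$ and $G=X^{-1}$.

We prove that, for some $\alpha\in(0,1]$,

$$
\langle|G_{xo}|\rangle\le C(1+|x-o|)^{-\alpha}\quad\text{if $K$ is regular on }B(x,|x-o|-1). \tag{A1}
$$

This contains (6).

### 1. Local estimates

Let $\psi=Ge_o$. Almost surely no $\psi_u$ vanishes. Indeed, $G_{uo}$ is rational in $V$, and it has a nonzero limit when the potentials off a shortest path from $o$ to $u$ in the graph of $K$ tend to infinity.

Write $\langle\cdot\rangle_W$ for the average over the potentials in $W$ only. For a polynomial in these variables, $\|P\|$ is the largest modulus of a coefficient. A polynomial is *multi-affine* if it has degree at most one in each variable. Put

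$$
\Xi_y(\psi)=\max_{u,u'\sim y,\ u\ne u'}\frac{|\psi_y|}{|\psi_u|+|\psi_{u'}|}.
$$

The following two lemmas are proved in Appendix D.

**Lemma 1.** *Let $0<s<2$.*

*(a) Nonzero multi-affine polynomials satisfy $\langle|P/Q|^s\rangle_W\le C_{s,|W|}(\|P\|/\|Q\|)^s$.*

*(b) For every symmetric $K$ and all $x,y$, one has $\langle|G_{xy}|^s\rangle\le C_s$.*

**Lemma 2.** *Let $n>20$, let $K$ be regular on $W=B(y,7)$, and let $o$ be any site. With $p=2.1$, almost surely $\langle\Xi_y(Ge_o)^p\rangle_W\le C$.*

### 2. The wave function as integration variable

Write $\psi_u=e^{\phi_u}$ with $\phi_u\in\mathbb C/2\pi i\mathbb Z$. The potential is recovered from

$$
V_u(\phi)=\frac{\delta_{uo}-(K\psi)_u}{\psi_u}. \tag{A2}
$$

This correspondence is one-to-one off null sets, and $\partial V_u/\partial\phi_v=-X_{uv}\psi_v/\psi_u$. Hence $\phi$ has density $|\det X|^2\prod_u\rho(V_u(\phi))$.

More generally, consider any finite measure

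$$
d\mu=|F(\phi)|^2e^{-\Phi}d\phi,\qquad \Phi=\sum_uU(V_u(\phi))-s\operatorname{Re}\phi_x, \tag{A3}
$$

with $F$ holomorphic. In this Appendix $\partial_u=\partial/\partial\phi_u$. Let $Z=\sum_u\vartheta_u(\phi)\partial_u$ have smooth bounded coefficients with bounded first derivatives. We claim that, for smooth $h\in L^2(\mu)$ with $Zh$ bounded,

$$
\Big|\int Zh\,d\mu\Big|^2\le C\int|h|^2d\mu\ \int\Big(\sum_u|ZV_u|^2+\sum_{u,v}|\bar\partial_v\vartheta_u|^2\Big)d\mu . \tag{A4}
$$

No derivative of $F$ appears.

For a smooth compactly supported vector field $Y$, put $\mathcal DY=\sum_u(\partial_u-\partial_u\Phi)Y_u$. The adjoint of $\partial_u-\partial_u\Phi$ in $L^2(e^{-\Phi})$ is $-\bar\partial_u$. Integrating by parts twice and commuting the two operators gives Hörmander's identity [17],

$$
\int|\mathcal DY|^2e^{-\Phi}=\sum_{u,v}\int\Big[(\partial_u\bar\partial_v\Phi)\,Y_u\bar Y_v+\bar\partial_vY_u\,\overline{\bar\partial_uY_v}\Big]e^{-\Phi}. \tag{A5}
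$$

Take $Y_u=\chi F\vartheta_u$ with a cutoff $\chi$. Since $\partial_u\bar F=0$,

$$
\int\chi\,Zh\,d\mu=-\int h\bar F\,(\mathcal DY)\,e^{-\Phi}.
$$

Apply Cauchy–Schwarz and (A5). Because $V_u$ is holomorphic, the first term in (A5) is $\frac14\chi^2|F|^2\sum_u\Delta U(V_u)|ZV_u|^2$. Because $\bar\partial F=0$, the second is at most $|F|^2\sum_{u,v}|\bar\partial_v(\chi\vartheta_u)|^2$. Letting $\chi\to1$ with $\sup|\nabla\chi|\to0$ proves (A4).

### 3. The deformation

Let $r\ge1$ and $L\ge2r$. Suppose that $K$ is regular on $B(x,L+10)$ and that $o$ lies outside this set. Define

$$
\theta_u=\begin{cases}1,&|u-x|\le r,\\[2pt] \dfrac{\log(L/|u-x|)}{\log(L/r)},&r<|u-x|<L,\\[6pt] 0,&|u-x|\ge L.\end{cases}
$$

Let $\delta_u$ be the oscillation of $\theta$ on $B(u,2)$. In two dimensions $\sum_u\delta_u^2\le C/\log(L/r)$. We choose

$$
\vartheta_y=\frac{\sum_{u\sim y}|\psi_u|^{-1}\theta_u}{\sum_{u\sim y}|\psi_u|^{-1}} . \tag{A6}
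$$

These coefficients are smooth in $\phi$, lie in $[0,1]$, and satisfy $\sum_v|\bar\partial_v\vartheta_y|^2\le\delta_y^2$.

If $|u-x|\ge L+2$, then $ZV_u=0$. For the other sites, (A2) gives

$$
ZV_u=-\sum_{y\sim u}K_{uy}(\vartheta_y-\theta_u)\frac{\psi_y}{\psi_u}-(\vartheta_u-\theta_u)(V_u+K_{uu}).
$$

The weights in (A6) cancel the small denominator, since for $y\sim u$

$$
|\vartheta_y-\theta_u|\le\delta_u\sum_{u'\sim y,\ u'\ne u}\frac{|\psi_u|}{|\psi_u|+|\psi_{u'}|}.
$$

Thus $|ZV_u|^2\le C\delta_u^2\tau_u$, where $\tau_u=1+|V_u|^2+\sum_{y\sim u}\Xi_y^2$. Inequality (A4) becomes

$$
\Big|\int Zh\,d\mu\Big|^2\le C\int|h|^2d\mu\ \sum_u\delta_u^2\int\tau_u\,d\mu . \tag{A7}
$$

### 4. Decay

By Lemma 1(b) we may assume $|x-o|\ge13$. Take $r=1$ and $L=|x-o|-11$. Let $s_0=1-2/p$. For $0<s\le s_0$, let $\mu_s$ be the law of $\phi$ weighted by $|\psi_x|^s$ and normalized. It has the form (A3).

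We first bound the cost under $\mu_s$. As a function of the potentials in $W=B(y,7)$, the entry $\psi_x$ is a ratio $P/Q$ of multi-affine polynomials. Apply Lemma 1(a) with exponent one to $P/Q$ and to $Q/P$. By Jensen's inequality, $\langle|\psi_x|^t\rangle_W^{1/t}$ is then comparable to $\|P\|/\|Q\|$, uniformly in $0<t\le1$. For $|y-x|\le L+3$, Hölder's inequality and Lemma 2 give

$$
\langle\Xi_y^2|\psi_x|^s\rangle_W\le\langle\Xi_y^p\rangle_W^{2/p}\,\langle|\psi_x|^{s/s_0}\rangle_W^{s_0}\le C\langle|\psi_x|^s\rangle_W .
$$

The same bound holds with $|V_y|$ in place of $\Xi_y$. Hence $\int\tau_u\,d\mu_s\le C$ whenever $\delta_u\ne0$.

Now use (A7) with $h=\log|\psi_x|-\int\log|\psi_x|\,d\mu_s$, for which $Zh=\frac12$. The function $f(s)=\log\langle|\psi_x|^s\rangle$ therefore satisfies

$$
f''(s)=\operatorname{Var}_{\mu_s}\big(\log|\psi_x|\big)\ge c\log L,\qquad 0<s\le s_0 .
$$

We have $f(0)=0$, and $f(s_0)\le C$ by Lemma 1(b). Consequently $f(s_0/2)\le C-\frac18cs_0^2\log L$. Interpolating between the exponents $s_0/2$ and $3/2$ proves (A1).

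## APPENDIX B: PROOF OF EQS. (7) AND (10)

### 1. From fixed $z$ to eigenvalues

We return to the model (1). Let $\mathcal M^{(o)}$ be $\mathcal M$ with the site $o$ removed, and let $k=(K_{uo})_{u\ne o}$. For $z$ outside the spectrum of $\mathcal M^{(o)}$, define

$$
v_o(z)=z-K_{oo}+k^T(\mathcal M^{(o)}-z)^{-1}k,\qquad \psi^o(z)=\big(1,\,-(\mathcal M^{(o)}-z)^{-1}k\big).
$$

Then $z$ is an eigenvalue of $\mathcal M$ exactly when $V_o=v_o(z)$, and its eigenvector is $\psi^o$. Moreover

$$
v_o'=(\psi^o)^T\psi^o,\qquad (\mathcal M-z)^{-1}e_o=\frac{\psi^o}{V_o-v_o}.
$$

A simple eigenvalue with $R_a(o)\ne0$ is not an eigenvalue of $\mathcal M^{(o)}$, and it satisfies $R_a(o)^2=1/v_o'(\lambda_a)$. Changing variables from $V_o$ to $z$ gives

$$
\Big\langle\sum_a|R_a(o)|^4H(V,\lambda_a,R_a)\Big\rangle=\int d^2z\,\big\langle\rho(v_o)\,H(V^o,z,\psi^o)\big\rangle . \tag{B1}
$$

Here $H\ge0$ is invariant under rescaling of the eigenvector, and $V^o$ is $V$ with $V_o$ replaced by $v_o(z)$. At fixed $z$, the vector $\psi^o$ almost surely has no zero entry. Using (B1) for every $o$, we see that the same holds for all the eigenvectors.

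Formula (B1) yields

$$
\mathcal O(x,o;z)=\langle\rho(v_o)|\psi_x^o|^2\rangle,\qquad
\langle\rho(v_o)|\psi^o_x|^4\rangle=\mathcal O(x,x;z)=\langle\rho(v_x)\rangle\le C .
$$

By Jensen's inequality and (3), $\langle|V_o-v|^{-1}\rangle\ge c/(1+|v|)\ge c\rho(v)$. Therefore

$$
\langle\rho(v_o)|\psi_x^o|\rangle\le C\big\langle|(\mathcal M-z)^{-1}_{xo}|\big\rangle .
$$

Interpolation between the first and fourth moments gives $\mathcal O(x,o;z)\le C(1+|x-o|)^{-2\alpha/3}$. Summing over the sites proves (7).

### 2. The cost for a typical eigenvector

Put $\langle H\rangle_*=\langle N^{-1}\sum_{|\lambda_a|\le\kappa}H(V,\lambda_a,R_a)\rangle$. For $n>20$ we show that

$$
\langle\tau_u\rangle_*\le C. \tag{B2}
$$

Only the terms $\Xi_y^2$ need an argument. Let $W=B(y,7)$ and $E=\Lambda\setminus W$. The symmetric matrix

$$
\Sigma(z)=K_{WE}(\mathcal M_{EE}-z)^{-1}K_{EW}
$$

does not depend on the potentials in $W$. Neither does

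$$
\omega(z)=\partial_z\partial_{\bar z}\log\det(1+\Sigma^\dagger\Sigma)
=\big\|(1+\Sigma\Sigma^\dagger)^{-1/2}\,\Sigma'\,(1+\Sigma^\dagger\Sigma)^{-1/2}\big\|_{\rm HS}^2 ,
$$

which is defined off the spectrum of $\mathcal M_{EE}$.

By Cauchy–Binet, $\det(1+\Sigma^\dagger\Sigma)$ is the sum of the squared moduli of all minors of $\Sigma$. Each minor, multiplied by $\det(\mathcal M_{EE}-z)$, is a bordered determinant, and hence a polynomial in $z$ of degree at most $N$. The logarithm of the sum of the squared moduli of these polynomials is subharmonic, and grows at most like $2N\log|z|$. Thus

$$
\int\omega(z)\,d^2z\le\pi N . \tag{B3}
$$

By (B1) with $o\in W$, almost surely no $\lambda_a$ is an eigenvalue of $\mathcal M_{EE}$. An eigenpair $(\lambda,R)$ then satisfies

$$
\Sigma(\lambda)R_W=(\mathcal M_{WW}-\lambda)R_W,\qquad 1=R^TR=R_W^T\big(1+\Sigma'(\lambda)\big)R_W .
$$

Symmetry of $\Sigma$ gives $\|\Sigma^\dagger\bar R_W\|=\|\Sigma R_W\|$, so

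$$
|R_W^T\Sigma'R_W|\le\sqrt\omega\,\big(\|R_W\|^2+\|\Sigma R_W\|^2\big).
$$

For $|\lambda|\le\kappa$ it follows that

$$
1\le C\big(1+\omega(\lambda)\big)(1+\|V_W\|)^4\sum_{o\in W}|R(o)|^4 .
$$

Multiply by $\Xi_y(R)^2$, sum over the eigenvalues and use (B1). Since $(1+|v|)^4\rho(v)$ is bounded,

$$
\langle\Xi_y^2\rangle_*\le\frac CN\sum_{o\in W}\int_{|z|\le\kappa}d^2z\,\Big\langle(1+\omega)\,\big\langle(1+\|V_W\|)^4\,\Xi_y(\psi^o)^2\big\rangle_W\Big\rangle .
$$

The inner average is bounded by Lemma 2 and Hölder's inequality. Now (B3) proves (B2).

### 3. Intensities

Let $b=n^{1/J}$. The left side of (10) is at most one, so we may assume that $b$ exceeds a large absolute constant. Define

$$
m_t(x)=\sum_{|u-x|<t}|\psi_u|^2,\qquad h_j(x)=b\sqrt{\frac{m_{b^j}(x)}{m_{b^{j+1}}(x)}}\qquad(0\le j<J).
$$

For $\psi=R_a$ the product of the $h_j(x)$ is $I_a(x)^{1/2}$. By the inequality of arithmetic and geometric means, it suffices to prove

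$$
\frac1N\sum_x\langle h_j(x)\rangle_*\le\frac C{\sqrt{\log b}} . \tag{B4}
$$

Put $t=b^j$. We use the deformation (A6) with $r=t+1$ and $L=t\sqrt b$. Since $L\le n/\sqrt b$, there is a site $o\notin B(x,L+10)$.

Apply (B1) at this site, and change variables from $(V_u)_{u\ne o}$ to $(\phi_u)_{u\ne o}$, with $\phi_o=0$. We obtain $\langle H\rangle_*=N^{-1}\int_{|z|\le\kappa}d^2z\int H\,d\mu_z$, where

$$
d\mu_z=\big|\psi^T\psi\,\det(\mathcal M^{(o)}-z)\big|^2\prod_{u\in\Lambda}\rho(V_u)\,d\phi,\qquad V_u=z-\frac{(K\psi)_u}{\psi_u}.
$$

The prefactor is again the squared modulus of a holomorphic function. The changes at $o$ do not affect the derivation of (A7), because $\vartheta_o=0$ and $ZV_o=0$. So (A7) holds for $\mu_z$, which is finite for almost every $z$. Integrating over $z$ with Cauchy–Schwarz, and using (B2), we get

$$
|\langle Zh_j\rangle_*|^2\le\frac C{\log b}\,\langle h_j^2\rangle_* . \tag{B5}
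$$

We have $\vartheta_u=1$ for $|u-x|<t$, and $\vartheta_u=0$ for $|u-x|\ge2L$. Therefore

$$
Zh_j\ge\tfrac12h_j(1-w),\qquad w=m_{2L}/m_{tb}\le1. \tag{B6}
$$

Partition the torus into at most $CN/(tb)^2$ cells of diameter less than $tb/2$. Let $1\le\ell\le tb/2$. If $|u-x|<\ell$, then $m_{tb}(x)$ is at least the total weight $\sum|\psi|^2$ of the cell containing $u$. Summing first over $x$ and then over $u$ gives, for every $\psi$,

$$
\frac1N\sum_x\frac{m_\ell(x)}{m_{tb}(x)}\le\frac{C\ell^2}{(tb)^2}.
$$

Hence the spatial mean of $h_j^2$ is at most $C$, and that of $w^2$ is at most $C/b$. By (B6), $h_j\le2Zh_j+h_jw$. Averaging this over $x$, with (B5) and Cauchy–Schwarz, proves (B4) and hence (10).

## APPENDIX C: PROOF OF EQS. (8) AND (9)

### 1. The regulator as a random boundary condition

We represent $\epsilon$ by a random symmetric perturbation, to which (A1) applies. This is a symmetric, finite-dimensional version of a device of Haagerup and Schultz [18].

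Equip $\mathbb C^N\oplus\mathbb C^N$ with its standard complex symplectic form. The compact group $USp(2N)$ acts transitively on the Lagrangian subspaces. Almost every such subspace is the graph $\{(Sv,v)\}$ of a symmetric matrix $S$. Give $S$ the invariant probability law, which has a density.

This law is preserved by $S\mapsto\Omega S\Omega^T$ for unitary $\Omega$, and in particular by $S\mapsto-S$. It is also preserved by

$$
S\mapsto S'=(\cos\Theta\,S-\sin\Theta)(\sin\Theta\,S+\cos\Theta)^{-1}
$$

for real diagonal $\Theta$.

The upper $2\times2$ corner of $S$ has the law obtained for $N=2$. Indeed, its graph is obtained by imposing $v_3=\dots=v_N=0$ and projecting onto the first two coordinates of each summand, and this operation commutes with $USp(4)$. Rotate two given vectors $\xi,\xi'$ into these two coordinates. Compactness and Fatou's lemma then give

$$
\langle|\xi^TS\xi'|\rangle_S\ge c\,\|\xi\|\,\|\xi'\| \tag{C1}
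$$

with an absolute constant.

Let $X=\mathcal M-z$ and let $A$ be a positive diagonal matrix. Take a Takagi factorization $Y=A^{-1}XA^{-1}=\Omega D\Omega^T$ with $D=\cot\Theta\ge0$. From the definition of $S'$,

$$
(D+S)^{-1}=\sin\Theta\,(D-S')\sin\Theta .
$$

Consequently, at fixed $X$,

$$
(X+ASA)^{-1}\overset{\rm law}{=}\Gamma+TST^T,\qquad T=A^{-1}\bar\Omega\sin\Theta, \tag{C2}
$$

where

$$
g:=TT^\dagger=(A^2+X^\dagger A^{-2}X)^{-1},\qquad
\Gamma=A^{-1}(1+Y^\dagger Y)^{-1}Y^\dagger A^{-1}=gX^\dagger A^{-2}.
$$

Using $S\mapsto-S$, convexity and (C1), we obtain for $s\ge1$

$$
|\Gamma_{xy}|^s+(g_{xx}g_{yy})^{s/2}\le C_s\big\langle|(X+ASA)^{-1}_{xy}|^s\big\rangle_S . \tag{C3}
$$

By Lemma 1(b), $\langle|\Gamma_{xy}|^{3/2}\rangle$ and $\langle g_{xx}^{3/2}\rangle$ are therefore bounded uniformly in $A$.

### 2. Removing the regulator from a box

Let $L=\lceil\epsilon^{-1/8}\rceil$ and $B=B(x_0,3L)$. Choose $A^2=t$ on $B$ and $A^2=\epsilon$ elsewhere, with $0<t\le\epsilon$. Denote the resulting matrix $g$ by $g(t)$. Then $|\mathcal G_{q\bar q}|=\langle N^{-1}\operatorname{Tr}g(\epsilon)\rangle$.

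With $1_B$ the coordinate projection,

$$
\partial_tg=\Gamma1_B\Gamma^\dagger-g1_Bg .
$$

Since $\|\Gamma\|\le1/t$, we have $\langle|\Gamma_{xu}|^2\rangle\le Ct^{-1/2}$. Hence

$$
\langle g_{xx}(\epsilon)\rangle\le\langle g_{xx}(t)\rangle+CL^2\sqrt\epsilon\le\langle g_{xx}(t)\rangle+C\epsilon^{1/4}. \tag{C4}
$$

Suppose first that $2L+1>n$. Then $B=\Lambda$, and $g(t)\to0$ almost surely as $t\to0$. The bound on the $3/2$ moment gives convergence in mean, and (8) follows.

Otherwise, note that as $t\to0$ the matrix $K-z+ASA$ tends to one that is regular on $B$, for almost every $S$. Apply (A1) conditionally on $S$. Lemma 1(b) justifies passing to the limit. By (C3), for $x,y\in B(x_0,L)$,

$$
\limsup_{t\to0}\big\langle\sqrt{g_{xx}(t)\,g_{yy}(t)}\,\big\rangle\le C(1+|x-y|)^{-\alpha}.
$$

Let an overline denote the mean over $x\in B(x_0,L)$. Summing over $x$ and $y$ gives $\limsup_{t\to0}\overline{\langle g_{xx}^{1/2}\rangle}\le CL^{-\alpha/2}$. By Cauchy–Schwarz and the bound on the $3/2$ moment, $\limsup_{t\to0}\overline{\langle g_{xx}\rangle}\le CL^{-\alpha/4}$. Insert this into (C4) and average over $x_0$. This proves (8) with exponent $\alpha/32$.

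### 3. The density of eigenvalues

We use (8) with $\kappa+2$ in place of $\kappa$, decreasing $\gamma$ if necessary. Let $\Psi_\epsilon(z)=\langle N^{-1}\log\det(X^\dagger X+\epsilon^2)\rangle$. Then $\partial_z\partial_{\bar z}\Psi_0=\pi\nu$, and

$$
0\le\Psi_\epsilon-\Psi_0=2\int_0^\epsilon|\mathcal G_{q\bar q}(z,t)|\,dt\le C\epsilon^{1+\gamma}.
$$

Furthermore,

$$
\partial_z\partial_{\bar z}\Psi_\epsilon=\frac{\epsilon^2}N\big\langle\operatorname{Tr}(X^\dagger X+\epsilon^2)^{-1}(XX^\dagger+\epsilon^2)^{-1}\big\rangle\le\frac{|\mathcal G_{q\bar q}|}{\epsilon}\le C\epsilon^{\gamma-1}.
$$

Take a smooth function $0\le\chi\le1$ that equals one on the disc in (9), vanishes outside the concentric disc of radius $2\epsilon$, and has $|\Delta\chi|\le C\epsilon^{-2}$. Then

$$
\pi\int\chi\,d\nu=\int\chi\,\partial_z\partial_{\bar z}\Psi_\epsilon+\frac14\int(\Psi_0-\Psi_\epsilon)\Delta\chi\le C\epsilon^{1+\gamma},
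$$

which proves (9).

## APPENDIX D: LOCAL UNIQUE CONTINUATION

We use the setting of Appendix A, but now $\partial_v=\partial/\partial V_v$. Fix the potentials outside a set $W$ of bounded size, and put

$$
Q=\det X,\qquad Q_{vw}=QG_{vw},\qquad P_v=Q\psi_v=Q_{vo}.
$$

Almost surely these are nonzero multi-affine polynomials in $V_W$. For polynomials of bounded degree in boundedly many variables, compactness shows that $\|PP'\|$ is comparable to $\|P\|\,\|P'\|$. We use this repeatedly.

### 1. Proof of Lemma 1

For $0<s<2$, condition (3) gives $\langle|V_u-w|^{-s}\rangle\le C_s(1+|w|)^{-s}$. Equivalently,

$$
\langle|\beta V_u+\beta'|^{-s}\rangle\le C_s(|\beta|+|\beta'|)^{-s}.
$$

Induction on the number of variables gives $\langle|P|^{-s}\rangle_W\le C_{s,|W|}\|P\|^{-s}$ for multi-affine $P$. All positive moments of $P/\|P\|$ are bounded as well. Hölder's inequality proves (a).

Symmetry gives $\partial_v\partial_w\log Q=-G_{vw}^2$, that is,

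$$
Q_{vw}^2=\partial_vQ\,\partial_wQ-Q\,\partial_v\partial_wQ .
$$

Hence, for any symmetric $K$,

$$
\|Q_{vw}\|\le C\|Q\|\qquad(v,w\in W). \tag{D1}
$$

Taking $W=\{x,y\}$ and using (a) proves (b).

### 2. Comparison of neighbouring values

From now on $n>20$, $W\subset B(y,7)$, and $K$ is regular on $W$. A site of $W$ is *inner* if its four neighbours lie in $W$. We claim that, for adjacent inner sites $v,w$,

$$
\|Q_{vw}\|\ge c\|Q\|,\qquad \|P_v\|\le C\|P_w\|. \tag{D2}
$$

Suppose that the first bound fails along a sequence of tori, matrices and exterior potentials. Identify the sets $W$ by translation, and divide the polynomials by $\|Q\|$. By (D1), along a subsequence $Q$, the cofactors indexed by $W$, and $K_{WW}$ all converge.

The limit gives symmetric $W\times W$ matrices $X$ and $G$ over the field of rational functions of $V_W$. The nearest-neighbour entries of $X$ are nonzero, and

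$$
\partial_bG_{kl}=-G_{kb}G_{bl},\qquad GXe_k=e_k\quad(k\text{ inner}). \tag{D3}
$$

The second identity implies, for any $\mathcal S\subset W$ and inner $k,l$,

$$
\big(X[1_{\mathcal S},G]X\big)_{kl}=[X,1_{\mathcal S}]_{kl}. \tag{D4}
$$

In this limit $G_{vw}=0$. Let $\mathcal S=\{b:G_{vb}\ne0\}$, which is nonempty by (D3). For $b\in\mathcal S$ and $l\notin\mathcal S$, differentiating $G_{vl}=0$ in $V_b$ gives $G_{bl}=0$. Hence $v\in\mathcal S$ and $[1_{\mathcal S},G]=0$. Since $w\notin\mathcal S$, equation (D4) gives $X_{vw}=0$, a contradiction.

The second bound in (D2) follows from the first and the identity

$$
Q\,\partial_vP_w-P_w\,\partial_vQ=-Q_{wv}P_v .
$$

### 3. Two solutions are not proportional

Let $W=B(y,7)$, let $u\ne u'$ be neighbours of $y$, and let $j\in B(y,2)$ with $j\ne o$. Define

$$
M_{vw}=Q\,(\psi_vG_{wj}-\psi_wG_{vj}).
$$

By Jacobi's complementary minor formula, $\pm M_{vw}$ is the determinant of $X$ with rows $o,j$ and columns $v,w$ removed. It is therefore multi-affine and *independent of $V_j$*. We claim that

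$$
\|M_{uy}\|+\|M_{u'y}\|\le C\|P_y\|\le C'\|M_{uu'}\|. \tag{D5}
$$

The first inequality follows from $QM_{vw}=P_vQ_{wj}-P_wQ_{vj}$, together with (D1) and (D2).

Suppose that the second fails along a sequence. Pass to a limit as above, dividing in addition the $P_v$ by $\|P_y\|$. We may assume that $o$ is either a fixed site of $W$ or always outside $W$. By (D2), we obtain nonzero rational functions $\psi_v$ for $v\in B(y,6)$. They satisfy

$$
\partial_b\psi_v=-G_{vb}\psi_b\ \ \text{on }B(y,6),\qquad (X\psi)_v=0\ \ \text{on }B(y,5)\setminus\{o\}.
$$

Put $f_v=G_{vj}/\psi_v$. Our assumption says that $f_u=f_{u'}$. Let $\mathcal S=\{v\in B(y,6):f_v=f_u\}$, and let $\mathcal T$ be its complement in $B(y,6)$. We compute

$$
\partial_bf_v=\frac{G_{vb}\,\psi_b}{\psi_v}\,(f_v-f_b).
$$

For $v\in\mathcal S$ and $b\in\mathcal T$, the equality $\partial_bf_v=\partial_bf_u$ thus gives $G_{vb}=\psi_vG_{ub}/\psi_u$. So the block $G_{\mathcal{ST}}$ has rank at most one, and $[1_{\mathcal S},G]$ has rank at most two on $B(y,6)$. By (D4), applied with $B(y,6)$ in place of $W$,

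$$
\operatorname{rank}X_{\mathcal{ST}}\le1\quad\text{within }B(y,5). \tag{D6}
$$

We show that the lattice has no such cut. The vector $\xi=Ge_j-f_u\psi$ has support $\mathcal T$, and

$$
(X\xi)_v=\delta_{vj}\qquad\text{for }v\in B(y,5)\setminus\{o\}. \tag{D7}
$$

Hence $\mathcal T$ meets $B(y,3)$. Since $u,u'\in\mathcal S$, some bond of $B(y,3)$ joins $\mathcal S$ to $\mathcal T$.

By (D6), the endpoints of any other such bond in $B(y,5)$ are adjacent to endpoints of this one. They therefore lie in $B(y,4)$. The ring $|v-y|=5$ is thus contained in one of the two classes. Let $\mathcal E$ be the part of the other class in $B(y,5)$. It is nonempty and lies in $B(y,4)$.

Suppose that $\mathcal E$ has at least two points. Choose a coordinate that is not constant on $\mathcal E$, and two points of $\mathcal E$ where it is smallest and largest. These two points and their outward neighbours in that direction give a diagonal $2\times2$ submatrix of $X_{\mathcal{ST}}$ with nonzero entries. This contradicts (D6).

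Thus $\mathcal E$ is a single site. Because $\mathcal S$ contains both $u$ and $u'$, this site belongs to $\mathcal T$, and so it lies in $B(y,3)$. Then $X\xi$ is nonzero at all four of its neighbours. By (D7), only $j$ and $o$ can have this property. This contradiction proves (D5).

### 4. Proof of Lemma 2

Fix $u,u'$ and put $\Xi=|\psi_y|/(|\psi_u|+|\psi_{u'}|)$. Lemma 1 and (D2) bound only the moments of $\Xi$ of order less than two. We now gain the missing amount.

Let $W_1$ consist of the eight sites equal or adjacent to $y$ or $u$. The Plücker relation

$$
\psi_yM_{uu'}+\psi_uM_{u'y}+\psi_{u'}M_{yu}=0
$$

gives, for each $j\in W_1\setminus\{o\}$,

$$
\Xi\le\Xi^{(j)}:=\frac{|M_{uy}|+|M_{u'y}|}{|M_{uu'}|}.
$$

If $o\in W_1$, put $\Xi^{(o)}=|P_y/P_u|$, which also bounds $\Xi$. In every case $\Xi^{(j)}$ is independent of $V_j$. With $s=1.9$, Lemma 1(a), (D2) and (D5) give $\langle(\Xi^{(j)})^s\rangle_W\le C$.

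Let $\mathsf p$ and $\mathsf p_j$ be the probabilities of $\Xi>t$ and $\Xi^{(j)}>t$ with respect to the potentials in $W_1$ alone. Both $y$ and $u$ are inner in $W_1$. Applying (D2) and Lemma 1(a) in this smaller window gives $\mathsf p\le Ct^{-s}$, uniformly in the other potentials.

We now use the Loomis–Whitney inequality for product probability measures [19]. It states that if $\mathcal A_1,\dots,\mathcal A_m$ are events on a product of $m$ spaces, and $\mathcal A_j$ does not depend on the $j$th coordinate, then

$$
\operatorname{Prob}\Big(\bigcap_j\mathcal A_j\Big)^{m-1}\le\prod_j\operatorname{Prob}(\mathcal A_j).
$$

Here it gives $\mathsf p^7\le\prod_j\mathsf p_j$. Therefore

$$
\mathsf p=\mathsf p^{1/8}\,\mathsf p^{7/8}\le Ct^{-s/8}\prod_j\mathsf p_j^{1/8}\le Ct^{-s/8}\sum_j\mathsf p_j .
$$

Averaging over the remaining potentials in $W$ yields $\operatorname{Prob}_W(\Xi>t)\le Ct^{-9s/8}$. Since $9s/8>2.1$, and there are only six pairs $u,u'$, Lemma 2 follows.
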